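\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Eb}{\mathsf{E}_{\partial}}
\newcommand{\Pb}{\mathsf{P}_{\partial}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Local Minima of the Maximal Error Probability\\ Are Capacity-Achieving Spherical Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that equal-energy codes for the Gaussian channel achieve capacity as soon as they are locally optimal for the maximal error probability. Fix a signal-to-noise ratio and a rate below capacity, and regard the maximal error probability of the best decoder as a function of the codeword positions. Then every local minimum of this function is exponentially small in the blocklength. For the average error probability we obtain the same conclusion when all messages have equal error probability, and in general up to the fraction of messages that are almost never decoded correctly. The proof studies the angle under which two competing codewords are seen from their common decision boundary. Local optimality prevents this angle from being acute on average, whereas convexity and a logarithmic Sobolev inequality force it to be acute for an unreliable code below capacity.
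\end{abstract}

\section{Introduction}

The problem of placing $M$ signals on a sphere in $\mathbb{R}^n$ so that they are best distinguished in Gaussian noise goes back to Shannon~\cite{Shannon}. Much of the work on exact optimizers concerns $M=n+1$ and relies on local optimality conditions, beginning with Balakrishnan~\cite{Balakrishnan} and Dunbridge~\cite{Dunbridge}. Pastore~\cite{Pastore} proposed to vary the codebook and the decision regions jointly. He observed that each codeword of an optimal code is the \emph{Gaussian centroid} of its region, and argued that only the regular simplex can be in such an equilibrium. Mulgund~\cite{Mulgund1}, who reports unresolved steps in that argument, proved the optimality of the simplex by other means; the equality cases were also obtained in~\cite{Su}. Stronger comparisons were then derived from local conditions in~\cite{Mulgund2} and by Jin \emph{et al.}~\cite{Jin}. These results identify optimal codes for $M\le n+1$, hence at vanishing rate.

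We take up the question underlying the approach of~\cite{Pastore}, namely whether local conditions alone force a code to be good, for exponentially many codewords. First-order conditions cannot suffice here. If $e^{nR}$ codewords are equally spaced on a great circle, then each is the Gaussian centroid of its Voronoi region by symmetry, yet the error probability tends to one. The classical achievability proofs, by random selection~\cite{Shannon} or greedy extension~\cite{Feinstein}, say nothing about an arbitrary local optimum. They leave open whether local search, which is also how learned codes are designed~\cite{OShea}, can be trapped at a useless code. We prove that under the maximal error criterion there is no such trap at any rate below capacity.

Fix $S>0$ and put $r=\sqrt{nS}$ and $C=\frac12\log(1+S)$, with natural logarithms. A codebook $\W=(w_1,\dots,w_M)$ is a tuple of vectors of norm $r$ in $\mathbb{R}^n$. The receiver observes $w_i$ plus standard Gaussian noise. A \emph{code} is a codebook together with a possibly randomized decoder, and $p_i$ denotes its probability of decoding message $i$ correctly. A code is \emph{locally optimal} for a criterion if no code whose codebook lies in some neighborhood of $\W$ performs better, whatever its decoder.

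\begin{theorem}\label{thm:main}
For every $S>0$ and $0<R<C$ there exist $E>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $2\le M\le e^{nR}$.
\begin{enumerate}
\item[(a)] Every code that locally minimizes the maximal error probability satisfies $\max_i(1-p_i)\le e^{-nE}$.
\item[(b)] Every code that locally maximizes $\prod_i p_i$ has average error probability at most $e^{-nE}$.
\item[(c)] Every code that locally minimizes the average error probability, with ties broken uniformly at random, satisfies
\[
\sum_i p_i(1-p_i)\le e^{-nE}\sum_i p_i .
\]
Hence its error probability is at most $e^{-nE}$ if all $p_i$ are equal, as they are for geometrically uniform codes. In general it is at most $e^{-nE/2}$ plus the fraction of messages with $p_i<e^{-nE/2}$.
\end{enumerate}
\end{theorem}

By the converse to the coding theorem, $C$ cannot be replaced by a larger number. We do not compute $E$, and we do not know whether the exceptional fraction in (c) must vanish. All three parts follow from a statement that involves no particular criterion.

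\begin{definition}
A code with all $p_i>0$ is \emph{locally efficient} if no code whose codebook lies in some neighborhood of $\W$ has success probabilities $p_i'>p_i$ for all $i$.
\end{definition}

\begin{theorem}\label{thm:general}
For every $S>0$ and $0<R<C$ there exist $E>0$ and $n_0$ with the following property. If $n\ge n_0$ and $2\le M\le e^{nR}$, then the decoder of a locally efficient code is a maximum a posteriori (MAP) rule for some positive weights $\lambda_1,\dots,\lambda_M$, and any such weights satisfy
\begin{equation}\label{eq:general}
\sum_i\lambda_ip_i(1-p_i)\le e^{-nE}\sum_i\lambda_ip_i .
\end{equation}
\end{theorem}

Several ingredients of the proof have precedents. The centroid condition and the use of log-concavity on the decision regions appear in~\cite{Pastore}, although we rely on no result of that paper. Second variations along Voronoi facets have been used to study local minima of $k$-means~\cite{Qian}, and averaging a second variation over many perturbations is the trace method of Lawson and Simons~\cite{Lawson}. Conditioning on a noisy observation is borrowed from stochastic localization~\cite{Eldan}. Lemma~\ref{lem:positive} resembles Talagrand's positivity principle for spin glasses~\cite{Talagrand}, but its proof is different and rests on an inequality of Harg\'e~\cite{Harge}. We first describe the argument informally.

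\section{Proof sketch}

Consider a point $y$ on the boundary between the decision regions of $w_i$ and $w_j$, and project both codewords on the hyperplane orthogonal to $y$. The scalar product of the projections is
\begin{equation}\label{eq:angle}
\ip{w_i}{w_j}-\frac{\ip{y}{w_i}\ip{y}{w_j}}{|y|^2}.
\end{equation}
It is positive when the two codewords are seen from $y$, on the sphere of directions, under an acute angle. Suppose that the error probability is not exponentially small. Then the decision boundary carries enough Gaussian mass to inherit the concentration properties of the regions, and we can estimate the average of~\eqref{eq:angle} over the boundary in two ways.

First, displace all codewords slightly in independent random directions and let the decoder adapt. To second order, the expected gain in success probability is essentially a weighted boundary average of~\eqref{eq:angle}. At a local optimum, this average is therefore not positive.

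Second, blur the boundary point with a little noise, and let $\bar w$ be the conditional mean of a tied codeword given the blurred point. The component of $\bar w$ orthogonal to $y$ is close to the tangential gradient of the log-density of the blurred point. Below capacity, nearly all the boundary mass lies in an exponentially small set of directions, so the logarithmic Sobolev inequality makes this gradient large. Thus $w_i$ and $w_j$ lean in a common direction, which contributes a positive term of order $n$ to~\eqref{eq:angle}.

This term could still be cancelled if the residuals $w_i-\bar w$ and $w_j-\bar w$ were negatively correlated. The key step is to exclude this by the convexity of the decision regions. The angle is then acute on average, which contradicts local optimality.

\section{Formal proof}

Let $g$ be the standard Gaussian density on $\mathbb{R}^n$ and $N$ a standard Gaussian vector. We write $\Pi_x$ for the orthogonal projection on $x^\perp$, and $\Pi_i$ for $\Pi_{w_i}$. A law on an affine subspace is called \emph{$\tau$-log-concave} if its density is a log-concave function times a Gaussian density of covariance $\tau\mathbf{I}$. We use four published facts. The second is due to Harg\'e~\cite{Harge}, and the others can be found in~\cite{BGL}.
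\begin{enumerate}
\item[(F1)] If $V$ is $\tau$-log-concave, then its covariance is at most $\tau\mathbf I$, and $\Prob\{f(V)\ge\E f(V)+s\}\le e^{-s^2/(2\tau L^2)}$ for every $L$-Lipschitz $f$ and $s\ge0$.
\item[(F2)] If $V$ is $\tau$-log-concave on $\mathbb{R}^n$ and $f$ is convex, then $\E f(V-\E V)\le\E f(\sqrt\tau N)$.
\item[(F3)] A polyhedron of Gaussian measure $p$ has Gaussian surface area at least $p(1-p)/2$.
\item[(F4)] A smooth positive probability density $f$ with respect to the uniform law on the unit sphere of $\mathbb{R}^n$ satisfies $\int|\nabla\log f|^2f\ge2(n-1)\int f\log f$.
\end{enumerate}

\subsection{Geometry of weighted decision regions}

For distinct codewords and positive weights $\lambda_i$, put
\[
F(y)=\max_i\lambda_i\,g(y-w_i).
\]
We scale the weights so that $\int F=1$, which implies $\lambda_i\le1$. The MAP region $\D_i$, where the maximum is attained by $i$, is a convex polyhedron. Its interior contains $sw_i$ for all large $s$. The masses $m_i=\int_{\D_i}F=\lambda_ip_i$ are therefore positive, and they sum to one. Let
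\[
d_{ij}=|w_i-w_j|,\qquad \delta_{ij}=d_{ij}^2/2=r^2-\ip{w_i}{w_j}.
\]
Let $\mu_{ij}=\mu_{ji}$ be the measure on the facet $\D_i\cap\D_j$ with density $F/d_{ij}$ relative to $(n-1)$-dimensional volume. We denote its total mass by $a_{ij}$ and call $d_{ij}a_{ij}$ the \emph{area} of the facet. No three points of a sphere are collinear, so the set where three messages tie has dimension at most $n-2$. For a smooth vector field $U$ that grows at most polynomially together with its derivatives, the divergence theorem gives
\begin{equation}\label{eq:div}
\int_{\D_i}\operatorname{div}(FU)\dd y=\sum_{j\ne i}\int\ip{U}{w_j-w_i}\dd\mu_{ij}.
\end{equation}

For a tuple $v=(v_1,\dots,v_M)$ of tangent vectors $v_i\perp w_i$, define the quadratic form
\[
B(v)=\sum_i\int_{\D_i}\Bigl(\frac{|v_i|^2\ip{w_i}{y}}{r^2}-\ip{v_i}{y}^2\Bigr)F(y)\dd y .
\]
Its trace can be written in two ways:
\begin{equation}\label{eq:trace}
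\tr B=\sum_i\int_{\D_i}\Bigl(\frac{(n-1)\ip{w_i}{y}}{r^2}-|\Pi_iy|^2\Bigr)F\dd y
=\frac1{r^2}\sum_{i\ne j}\delta_{ij}\int\bigl(\ip{y}{w_i}+n-1\bigr)\dd\mu_{ij}.
\end{equation}
For the second equality, apply~\eqref{eq:div} to $U=\Pi_iy-(n-1)w_i/r^2$ and use $\ip{\Pi_iy}{w_j}=\ip{y}{w_j-w_i}+\delta_{ij}\ip{y}{w_i}/r^2$. The terms $\ip{y}{w_j-w_i}$ cancel in the sum over ordered pairs.

\subsection{Joint variation of codebook and decoder}

We will use twice that a surplus can be shared. Suppose that, with a small probability, each decision for message $i$ is replaced by a uniformly random message. If $p_i>0$, this strictly increases every $p_j$ with $j\ne i$, at an arbitrarily small cost in $p_i$.

\begin{lemma}\label{lem:stable}
A locally efficient code with $n\ge2$ has distinct codewords, and its decoder is a MAP rule for some positive weights. For any such weights,
\begin{equation}\label{eq:centroid}
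\int_{\D_i}\Pi_iy\,F(y)\dd y=0\quad\text{for all }i,
\end{equation}
and every tangent tuple $v$ satisfies
\begin{equation}\label{eq:stable}
\min_{\phi\in\mathbb{R}^M}\ \sum_{i<j}\int\bigl(\ip{v_i-v_j}{y}+\phi_i-\phi_j\bigr)^2\dd\mu_{ij}\le B(v).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Suppose that $w_1=w_2=w$, and let $\psi(y)$ be the probability that the decoder outputs $1$ or $2$ at $y$. Fix a unit vector $e\perp w$. Split the measure $\psi(y)g(y-w)\dd y$ by a threshold on $\ip{y}{e}$, assigning the upper part, of mass $p_1$, to message $1$ and the lower part, of mass $p_2$, to message $2$. Now move $w_1$ and $w_2$ on the sphere for a time $s$, with initial velocities $e/p_1$ and $-e/p_2$. The derivative of $p_1+p_2$ at $s=0$ is the mean of $\ip{y}{e}$ on the upper part minus its mean on the lower part, which is positive. Handing a fraction $O(s)$ of the decisions from one of the two messages to the other changes $p_1+p_2$ by only $O(s^2)$. Hence both probabilities can be increased while the others stay fixed. Sharing the surplus contradicts local efficiency.

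The success vectors attainable with the fixed codebook $\W$ form a convex set, and none exceeds $(p_i)$ in every coordinate. By separation, the decoder maximizes $\sum_i\lambda_ip_i'$ for some nonzero $\lambda\ge0$, so it is a MAP rule. Since $p_i>0$, we have $\lambda_i>0$.

For any such $\lambda$, consider
\[
\Psi(\W',\lambda')=\int\max_i\lambda_i'\,g(y-w_i')\dd y-\sum_i\lambda_i'p_i .
\]
Let $\Psi_*(\W')$ be its minimum over $\lambda'\ge0$ with $\sum\lambda_i'=\sum\lambda_i$. By the minimax theorem, $\Psi_*(\W')$ is a positive multiple of the largest value of $\min_i(p_i'-p_i)$ over all decoders for $\W'$. Thus $\Psi_*$ has a local maximum, equal to zero, at $\W$.

Move each $w_i$ along a great circle with initial velocity $v_i$, and take weights $\lambda_ie^{s\phi_i}$. At $s=0$, the logarithm of the $i$-th weighted likelihood has first derivative $\ell_i=\phi_i+\ip{v_i}{y}$ and second derivative $-|v_i|^2\ip{w_i}{y}/r^2$. The facet $\D_i\cap\D_j$ moves with normal velocity $(\ell_i-\ell_j)/d_{ij}$. Consequently,
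\[
\Psi'=\sum_i\int_{\D_i}\ip{v_i}{y}F\dd y,\qquad
\Psi''=2\sum_i\phi_i\int_{\D_i}\ip{v_i}{y}F\dd y-B(v)+\sum_{i<j}\int(\ell_i-\ell_j)^2\dd\mu_{ij}.
\]
Triple ties are null sets on each facet, so the region and facet integrals depend continuously on the parameters by dominated convergence. Hence $\Psi$ is $C^2$ near $(\W,\lambda)$.

The Hessian in the weights is $\sum_{i<j}a_{ij}(\phi_i-\phi_j)^2$. It is positive definite modulo constants, because the adjacency graph of the regions is connected. The implicit function theorem continues $\lambda$ to a critical point of $\Psi(\W',\cdot)$ on the simplex of weights, and this critical point is the minimizer by convexity in $\lambda'$. So $\Psi_*$ is $C^2$ near $\W$. Its gradient vanishes at $\W$, which is~\eqref{eq:centroid}. Its second derivative is $\min_\phi\Psi''\le0$, which is~\eqref{eq:stable}.
\end{IEEEproof}

Equation~\eqref{eq:centroid} is the Gaussian centroid condition of~\cite{Pastore}.

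\subsection{A probability law on the decision boundary}

Suppose from now on that Theorem~\ref{thm:general} is false. Then there is a sequence of locally efficient codes with $n\to\infty$ and $M\le e^{nR}$ such that
\[
\varepsilon:=\sum_im_i(1-p_i)=e^{-o(n)}.
\]
All estimates below are for large $n$ in this sequence. The positive constants $K$ and $c$ depend only on $S$ and $R$ and may change from line to line. A quantity is \emph{negligible} if it is $O(e^{-\kappa n})$ for some $\kappa>0$. This rate, and all $o(\cdot)$ terms, may also depend on the fixed parameters $\tau$ and $\eta$ introduced below.

Under the \emph{bulk law} $\Prob$, the vector $Y$ has density $F$, the index $I$ is that of its region, and $Z=Y-w_I$. The density of $Z$ is at most $Mg$, so
\begin{equation}\label{eq:tail}
\Prob\{|Z|>K\sqrt n+s\}\le e^{-n-s^2/2}\qquad(s\ge0).
\end{equation}
In particular, $\tr B\le Kn$ by the first expression in~\eqref{eq:trace}. Given $I=i$, the vector $Y$ is $1$-log-concave. By~\eqref{eq:centroid} and (F1), every unit vector $e\perp w_i$ therefore satisfies
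\begin{equation}\label{eq:tangent}
\Prob\{|\ip{Y}{e}|>s\mid I=i\}\le2e^{-s^2/2}.
\end{equation}

Call a facet \emph{large} if its area is at least $e^{-n}M^{-2}$. Let $\mathcal E$ be the symmetric set of ordered pairs $(i,j)$ whose facet is large and for which $d_{ij}\ge\varepsilon/n$. Put $A=\sum_{\mathcal E}a_{ij}$, and let $\bar y_{ij}$ be the mean of the $1$-log-concave law $\mu_{ij}/a_{ij}$.

\begin{lemma}\label{lem:mass}
We have $\varepsilon/(8r)\le A\le K$. The facets outside $\mathcal E$ have total area at most $KA/\sqrt n$, and $|\bar y_{ij}|\le K\sqrt n$ for $(i,j)\in\mathcal E$.
\end{lemma}

\begin{IEEEproof}
On a large facet, $\mu_{ij}/a_{ij}$ has density at most $e^nM^2$, so its differential entropy is at least $-(1+2R)n$. By the Gaussian maximum entropy bound, its covariance $\Sigma_{ij}$ has trace at least $cn$. Since $\Sigma_{ij}\le\mathbf I$ by (F1), we also have $\tr(\Pi_i\Sigma_{ij})\ge cn$. Bound each integral in~\eqref{eq:stable} from below by $a_{ij}$ times the variance of $\ip{v_i-v_j}{y}$, and average over independent standard Gaussian vectors $v_i\in w_i^\perp$. This gives
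\[
cn\sum_{\text{large}}a_{ij}\le\tr B\le Kn .
\]
Hence $A\le K$, and the facets outside $\mathcal E$ have total area at most $e^{-n}+K\varepsilon/n\le K\varepsilon/n$. On the other hand, (F3) gives $\sum_{i\ne j}d_{ij}a_{ij}\ge\varepsilon/2$. Since $d_{ij}\le2r$, we obtain $A\ge\varepsilon/(8r)$ and the stated bound on the discarded area.

Finally, $F(y)\le g(y-w_i)$ on $\D_i\cap\D_j$. Splitting the integral at $|y-w_i|=K\sqrt n$ shows that every facet satisfies
\begin{equation}\label{eq:moment}
d_{ij}\int|y|\dd\mu_{ij}\le K\sqrt n\,d_{ij}a_{ij}+e^{-n}M^{-2}.
\end{equation}
This bounds $\bar y_{ij}$ on large facets.
\end{IEEEproof}

The \emph{boundary law} $\Pb$ of a triple $(I,J,Y)$ is defined by
\[
\Pb\{I=i,\ J=j,\ Y\in\mathrm dy\}=\mu_{ij}(\mathrm dy)/A,\qquad(i,j)\in\mathcal E.
\]
It is symmetric in $I$ and $J$. By Lemma~\ref{lem:mass} and (F1), we have $\Eb|Y|^4\le Kn^2$ and $\Pb\{|Y|>K\sqrt n\}\to0$.

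\subsection{From the regions to their boundaries}

Fix $\tau\in(0,1/2)$. Under both laws we introduce the blurred point
\[
X=(1-\tau)Y+\sqrt{\tau(1-\tau)}\,N,
\]
where $N$ is independent of everything else. Let $k(x|y)$ be its transition density. Completing the square shows that, as a function of $y$,
\begin{equation}\label{eq:posterior}
F(y)k(x|y)\ \propto\ e^{-|y-x|^2/(2\tau)}\max_i\lambda_ie^{\ip{w_i}{y}}
=\max_i\beta_i(x)\,e^{-|y-x-\tau w_i|^2/(2\tau)}
\end{equation}
for positive numbers $\beta_i(x)$. On $\D_i$ the maximum is attained by $i$. We put
\[
V=Y-X-\tau w_I,\qquad \bar w(x)=\Eb[w_I\mid X=x]=\Eb[w_J\mid X=x].
\]

\begin{lemma}\label{lem:transfer}
Let $\xi(i,x,y)\ge0$ be measurable and continuous in $y$, and put $\xi^*(i,x,y)=\sup_{|y'-y|\le1}\xi(i,x,y')$. Evaluate both at $(I,X,Y)$, and let $\theta=\theta_n\ge0$. If $\E(\xi^*)^4$ is bounded by a power of $n$ and $\Prob\{\xi^*>\theta\}$ is negligible, then $\Eb\,\xi\le\theta+o(1)$.
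\end{lemma}

\begin{IEEEproof}
Each function $\ip{w_i-w_j}{y}$ increases strictly in the direction $w_i$. Therefore $(y,s)\mapsto y'=y+sw_i/r$ maps $\partial\D_i\times[0,1]$ injectively into $\D_i$. On the facet shared with $j$, its Jacobian is $\delta_{ij}/(rd_{ij})$. By~\eqref{eq:posterior},
\[
F(y)k(x|y)\le F(y')k(x|y')\,e^{|y'-x-\tau w_i|/\tau}.
\]
Since $\delta_{ij}\ge\varepsilon^2/(2n^2)$ on $\mathcal E$, integration over $s$, $y$ and $x$ yields
\[
\Eb\bigl[\xi\,\mathbf 1\{\xi>\theta\}\bigr]\le\frac{2rn^2}{A\varepsilon^2}\,\E\bigl[\xi^*\,\mathbf 1\{\xi^*>\theta\}\,e^{|V|/\tau}\bigr].
\]
The prefactor is $e^{o(n)}$. So is $\E e^{4|V|/\tau}$, by~\eqref{eq:tail} and $V=\tau Z-\sqrt{\tau(1-\tau)}N$. H\"older's inequality shows that the right-hand side is negligible.
\end{IEEEproof}

\begin{lemma}\label{lem:typical}
The boundary law has the following properties, where $e_i\perp w_i$ are arbitrary unit vectors:
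\begin{align}
\Eb\bigl(|Y|^2-\ip{Y}{w_I}-n\bigr)^2&=o(n^2),\label{eq:radial}\\
\Eb\bigl(r^2-\ip{Y}{w_I}\bigr)_+&=o(n),\label{eq:forward}\\
\Eb\ip{Y}{e_I}^2&=o(n),\label{eq:isotropic}\\
\Eb\bigl[|X|^2\,\bigl|\Eb[V\mid X]\bigr|^2\bigr]&=o(n^2).\label{eq:score}
\end{align}
\end{lemma}

\begin{IEEEproof}
In each case we apply Lemma~\ref{lem:transfer} with $\theta=\eta n$ or $\theta=\eta n^2$, for an arbitrary fixed $\eta>0$. By~\eqref{eq:tail}, the moment condition holds, and $|X|,|Y|\le K\sqrt n$ outside an event of negligible probability. There, a unit shift of $y$ changes the variable in question by $o(\theta)$. It remains to bound its tail under the bulk law.

For $y\in\D_i$ we have $F((1+s)y)\ge\lambda_ig(y-w_i+sy)$. Integrating over $y$ gives, for $|s|\le1/2$,
\[
\E\exp\bigl(-s\ip{Y}{Z}-s^2|Y|^2/2\bigr)\le(1+s)^{-n}\le e^{-sn+s^2n}.
\]
Markov's inequality with a small $s$ of either sign shows that $|\ip{Y}{Z}-n|>\eta n$ has negligible probability for every $\eta>0$. This proves~\eqref{eq:radial}.

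Taking $U=-w_i$ in~\eqref{eq:div} gives $\E[\ip{Y}{w_i}\mid I=i]=r^2+\sum_j\delta_{ij}a_{ij}/m_i\ge r^2$. Thus~\eqref{eq:forward} follows from (F1). Property~\eqref{eq:isotropic} follows from~\eqref{eq:tangent}.

For~\eqref{eq:score}, let $e(x)$ be a unit vector in the direction of $\Eb[V\mid X=x]$, and take $\xi=|X|^2\ip{V}{e(X)}^2$. By Jensen's inequality it suffices to bound $\Eb\,\xi$. By~\eqref{eq:posterior}, the bulk density $\psi$ of $Y$ given $X=x$ satisfies
\[
\psi\bigl(y-\tau se(x)\bigr)\ge\psi(y)\exp\bigl(s\ip{y-x-\tau w_i}{e(x)}-\tau s^2/2\bigr),\qquad y\in\D_i .
\]
Integrating gives $\E e^{s\ip{V}{e(X)}}\le e^{\tau s^2/2}$ for all real $s$, which implies the required tail bound.
\end{IEEEproof}

\subsection{Local optimality excludes acute angles}

\begin{lemma}\label{lem:obtuse}
We have $\Eb\bigl[|Y|^2\ip{w_I}{w_J}-\ip{Y}{w_I}^2\bigr]\le o(n^2)$.
\end{lemma}

\begin{IEEEproof}
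Equip the antisymmetric functions on $\mathcal E$ with the norm $\lVert t\rVert^2=\frac12\sum_{\mathcal E}a_{ij}t_{ij}^2$. Let $P$ be the orthogonal projection on the \emph{gradients}, that is, the functions $(\nabla\phi)_{ij}=\phi_i-\phi_j$. Keep only the pairs of $\mathcal E$ in~\eqref{eq:stable} and minimize over $\phi$. This gives
\[
\frac12\sum_{\mathcal E}\int\ip{v_i-v_j}{y}^2\dd\mu_{ij}\le B(v)+\lVert Pt\rVert^2,\qquad t_{ij}=\ip{v_i-v_j}{\bar y_{ij}} .
\]
The last term accounts for the readjustment of the decoder's weights. Let $\E_v$ denote the average over independent standard Gaussian vectors $v_i\in w_i^\perp$. We show in the Appendix that
\begin{equation}\label{eq:correction}
\E_v\lVert Pt\rVert^2=o(nA).
\end{equation}
It follows that $A\,\Eb|\Pi_IY|^2\le\tr B+o(nA)$.

In the second expression in~\eqref{eq:trace}, the pairs outside $\mathcal E$ contribute at most $KA$. This follows from $\delta_{ij}\le rd_{ij}$, Lemma~\ref{lem:mass} and~\eqref{eq:moment}. Multiplying by $r^2/A$, we obtain
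\[
\Eb\bigl[r^2|Y|^2-\ip{Y}{w_I}^2-\delta_{IJ}(\ip{Y}{w_I}+n-1)\bigr]\le o(n^2).
\]
By~\eqref{eq:radial} we may replace $\ip{Y}{w_I}+n-1$ with $|Y|^2$. The claim follows from $r^2-\delta_{IJ}=\ip{w_I}{w_J}$.
\end{IEEEproof}

\subsection{Tied codewords are not negatively correlated}

\begin{lemma}\label{lem:positive}
We have $\Eb\bigl(|\bar w(X)|^2-\Eb[\ip{w_I}{w_J}\mid X]\bigr)_+=o(n)$.
\end{lemma}

\begin{IEEEproof}
For a given $x$, which we mostly suppress from the notation, put
\[
u_i=w_i-\bar w,\qquad H(y)=\max_i\bigl(\log\lambda_i+\ip{u_i}{y}\bigr),\qquad H_0=\E H(x+\tau\bar w+\sqrt\tau N).
\]
The function $H$ is convex and $2r$-Lipschitz, and on $\D_i$ its maximum is attained by $i$. By~\eqref{eq:posterior}, the bulk law of $Y$ given $X=x$ has density proportional to $e^{H}$ with respect to $\mathcal N(x+\tau\bar w,\tau\mathbf I)$. The normalizing constant is at least $e^{H_0}$ by Jensen's inequality. Hence
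\begin{equation}\label{eq:lower}
\Prob\{H(Y)\le H_0-s\mid X=x\}\le e^{-s}.
\end{equation}

Now condition on $I=i$ as well. The resulting law is $\tau$-log-concave because $\D_i$ is convex. Applying~\eqref{eq:div} to $k(x|y)$ times a constant vector shows that its mean is $x+\tau(w_i+f_i)$, where
\[
f_i=\sum_{j\ne i}\gamma_{ij}(w_i-w_j),\qquad
\gamma_{ij}=\frac{\int k(x|y)\dd\mu_{ij}(y)}{\int_{\D_i}k(x|y)F(y)\dd y}.
\]
The translate $\tilde Y=Y-\tau(u_I+f_I)$ therefore has conditional mean $x+\tau\bar w$. By (F2), $\E[H(\tilde Y)\mid X=x,I=i]\le H_0$. By (F1),
\begin{equation}\label{eq:upper}
\Prob\{H(\tilde Y)\ge H_0+s\mid X=x,I=i\}\le e^{-s^2/(8\tau r^2)}.
\end{equation}
Consider $\xi=(H(\tilde Y)-H(Y))_+$, a function of $(I,X,Y)$ with $\xi^*\le\xi+4r$. By~\eqref{eq:lower} and~\eqref{eq:upper}, Lemma~\ref{lem:transfer} applies with $\theta=\eta n$ for every $\eta>0$. Thus $\Eb\,\xi=o(n)$.

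Under the boundary law, $Y$ also belongs to $\D_J$, so $u_J$ is a subgradient of $H$ at $Y$. This gives
\begin{equation}\label{eq:subgradient}
\ip{u_J}{u_I+f_I}\ge-\xi/\tau .
\end{equation}
It remains to remove $f_I$. The boundary and bulk laws are related by
\begin{equation}\label{eq:relation}
\Pb\{I=i,\ J=j,\ X\in\mathrm dx\}=A^{-1}\gamma_{ij}(x)\,\Prob\{I=i,\ X\in\mathrm dx\},\qquad(i,j)\in\mathcal E.
\end{equation}
Put $\gamma_i=\sum_{j:(i,j)\in\mathcal E}\gamma_{ij}$ and $\hat u_i=\Eb[u_J\mid I=i,X=x]$. Then
\[
f_i=\gamma_i(u_i-\hat u_i)+f_i^\circ ,
\]
where $f_i^\circ$ collects the terms outside $\mathcal E$. Averaging~\eqref{eq:subgradient} given $(I,X)$ yields
\[
(1+\gamma_I)\ip{\hat u_I}{u_I}\ge\gamma_I|\hat u_I|^2-\Eb[\xi\mid I,X]/\tau-2r|f_I^\circ| .
\]
The first term on the right is nonnegative. Dropping it and dividing by $1+\gamma_I$, we get
\[
-\ip{\hat u_I}{u_I}\le\Eb[\xi\mid I,X]/\tau+2r|f_I^\circ|/\gamma_I .
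\]
The bulk expectation $\E|f_I^\circ|$ is at most the total area outside $\mathcal E$. By~\eqref{eq:relation} and Lemma~\ref{lem:mass}, $\Eb[|f_I^\circ|/\gamma_I]\le\E|f_I^\circ|/A\le K/\sqrt n$. Hence $\Eb(-\ip{\hat u_I}{u_I})_+=o(n)$. This proves the lemma, because
\[
\Eb[\ip{w_I}{w_J}\mid X]-|\bar w(X)|^2=\Eb[\ip{u_I}{u_J}\mid X]=\Eb[\ip{\hat u_I}{u_I}\mid X].
\]
\end{IEEEproof}

\subsection{Combining the estimates: the boundary must fill the sphere}

Since $\Eb|X-Y|^4\le K\tau^2n^2$, we may replace $Y$ by $X$ in Lemma~\ref{lem:obtuse} and in~\eqref{eq:radial} at a cost of $K\sqrt\tau\,n^2$. After this replacement, \eqref{eq:radial} bounds the mean conditional variance of $\ip{X}{w_I}$ given $X$. Therefore
\[
\Eb\bigl[|X|^2\ip{w_I}{w_J}\bigr]\le\Eb\ip{X}{\bar w(X)}^2+K\sqrt\tau\,n^2+o(n^2).
\]
The positive part in Lemma~\ref{lem:positive} is at most $2r^2$, so its $L^2$ norm is also $o(n)$. By the Cauchy--Schwarz inequality, the left-hand side above is at least $\Eb[|X|^2|\bar w(X)|^2]-o(n^2)$. We conclude that
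\[
\Eb\bigl[|X|^2|\Pi_X\bar w(X)|^2\bigr]\le K\sqrt\tau\,n^2+o(n^2).
\]

Let $\rho$ be the smooth positive density of $X$ under $\Pb$. Differentiating the Gaussian kernel gives
\[
\Pi_x\nabla\log\rho(x)=\tau^{-1}\Pi_x\Eb[Y\mid X=x]=\Pi_x\bar w(x)+\tau^{-1}\Pi_x\Eb[V\mid X=x].
\]
Together with~\eqref{eq:score}, this shows that
\begin{equation}\label{eq:fisher}
\mathcal J:=\Eb\bigl[|X|^2|\Pi_X\nabla\log\rho(X)|^2\bigr]\le K\sqrt\tau\,n^2+o(n^2).
\end{equation}

We now bound $\mathcal J$ from below. Let $\alpha_0=\arcsin e^{-C}$. Since $R<C$, we can fix $\alpha\in(\alpha_0,\pi/2)$ with $\Delta:=-R-\log\sin\alpha>0$. By~\eqref{eq:radial} and~\eqref{eq:forward}, with $\Pb$-probability tending to one,
\[
\frac{\ip{Y}{w_I}}{r|Y|}\ge\sqrt{\frac{r^2}{r^2+n}}-o(1)=\cos\alpha_0-o(1).
\]
With probability tending to one we also have $|Y|\ge r/2$ and $|X-Y|\le K\sqrt{\tau n}$. If $\tau$ is small enough, the direction $X/|X|$ thus lies, with probability tending to one, in the union of the $M$ caps of angular radius $\alpha$ around the codeword directions. This union has uniform measure at most $M(\sin\alpha)^{n-1}\le Ke^{-n\Delta}$. By data processing, the relative entropy of $X/|X|$ with respect to the uniform law is at least $(\Delta-o(1))n$.

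Apply (F4) to the law of $X/|X|$ given $|X|$, average over $|X|$, and use the convexity of relative entropy. We obtain
\[
\mathcal J\ge(2\Delta-o(1))\,n^2 .
\]
Neither $\Delta$ nor $K$ depends on $\tau$, so this contradicts~\eqref{eq:fisher} when $\tau$ is small. Theorem~\ref{thm:general} is proved.

To deduce Theorem~\ref{thm:main}, note that each of its three criteria improves strictly when all $p_i$ increase. Moreover, all $p_i$ are positive: in (a) and (b) by comparison with random guessing, and in (c) because every codeword is a nearest codeword on some open set. So the code is locally efficient in each case.

In (a), all $p_i$ are equal, since otherwise a surplus could be shared. Then~\eqref{eq:general} reads $1-p_i\le e^{-nE}$. In (b), the decoder maximizes $\sum_i\log p_i'$ over a convex set of success vectors, so it also maximizes $\sum_ip_i'/p_i$. It is therefore a MAP rule for $\lambda_i=1/p_i$, and~\eqref{eq:general} bounds the average error probability. In (c), we take equal weights. The last assertion of (c) follows from $1-p_i\le e^{nE/2}p_i(1-p_i)$ for $p_i\ge e^{-nE/2}$. This completes the proof of Theorem~\ref{thm:main}.

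\section{Appendix}

We prove~\eqref{eq:correction}, using Lemmas~\ref{lem:mass}--\ref{lem:typical}. All pairs below belong to $\mathcal E$. Put $z_{ij}=\Pi_i\bar y_{ij}$, so that
\[
t_{ij}=\ip{v_i}{z_{ij}}-\ip{v_j}{z_{ji}},\qquad|z_{ij}|^2\le Kn .
\]
Fix $\eta>0$. Call the ordered pair $(i,j)$ \emph{wide} if $a_{ij}>e^{-\eta n/4}m_i$, and \emph{narrow} if neither $(i,j)$ nor $(j,i)$ is wide. Write $t=t'+t''$, where $t''$ is the restriction of $t$ to the narrow pairs.

\emph{Wide pairs.} Let $e_{ij}\perp w_i$ be a unit vector in the direction of $z_{ij}$. Let $\xi(i,y)$ be the maximum of $\ip{y}{e_{ij}}^2$ over the wide pairs $(i,j)$, or zero if there are none. Since $\sum_{\text{wide}}m_i\le Ae^{\eta n/4}$, the union bound and~\eqref{eq:tangent} show that $\Prob\{\xi^*>\eta n\}$ is negligible. Jensen's inequality and Lemma~\ref{lem:transfer} give
\[
\sum_{\text{wide}}a_{ij}|z_{ij}|^2\le A\,\Eb\,\xi\le2\eta nA .
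\]
Furthermore, $|z_{ji}|^2-|z_{ij}|^2=(\ip{\bar y_{ij}}{w_i}^2-\ip{\bar y_{ij}}{w_j}^2)/r^2$. By~\eqref{eq:radial}, applied to both $I$ and $J$,
\[
\sum_{\mathcal E}a_{ij}\bigl||z_{ji}|^2-|z_{ij}|^2\bigr|\le KA\,\Eb|\ip{Y}{w_I-w_J}|=o(nA).
\]
Hence $\E_v\lVert t'\rVert^2\le(4\eta+o(1))nA$.

\emph{Narrow pairs.} Put $a_i=\sum_{j:(i,j)\in\mathcal E}a_{ij}$, and group the messages into levels
\[
\mathcal H_l=\{i:2^{-l-1}A<a_i\le2^{-l}A\},\qquad l=0,1,\dots
\]
Let $t^l$ be obtained from $t''$ by setting $v_i=0$ for $i\notin\mathcal H_l$. The $t^l$ are independent and centered, so $\E_v\lVert Pt''\rVert^2=\sum_l\E_v\lVert Pt^l\rVert^2$. The levels with $2^l>nM$ have $\sum a_i\le A/n$ in total and contribute at most $KA$. Only $O(n)$ levels remain.

Fix one of them, $\mathcal H=\mathcal H_l$. Write $P=P_0+P_1$, where $P_0$ projects on the gradients of potentials that vanish on $\mathcal H$. Then $P_1$ is an orthogonal projection of rank at most $|\mathcal H|$.

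To bound $P_0t^l$, let $\phi$ vanish on $\mathcal H$ with $\lVert\nabla\phi\rVert\le1$. Then
\[
\ip{t^l}{\nabla\phi}=-\sum_{j\notin\mathcal H}c_j\phi_j,\qquad
c_j=\sum_{i\in\mathcal H:\,(i,j)\text{ narrow}}a_{ij}\ip{v_i}{z_{ij}}.
\]
Let $T=\max_{\mathcal E}|\ip{v_i}{z_{ij}}|$ and $s>0$. The indices with $|\phi_j|\le s$ contribute at most $s\sum_j|c_j|$ in absolute value. The others contribute at most
\[
\frac Ts\sum_{i\in\mathcal H,\ j\notin\mathcal H}a_{ij}\phi_j^2\le\frac Ts .
\]
Optimizing over $s$ gives $\lVert P_0t^l\rVert^2\le4T\sum_j|c_j|$. As $T$ is the largest absolute value of at most $M^2$ centered Gaussians of variance at most $Kn$, we have $\E_vT^2\le Kn^2$. Narrowness gives $\E_vc_j^2\le Kne^{-\eta n/4}m_ja_j$. Since $\sum_j\sqrt{m_ja_j}\le\sqrt A\le K$, it follows that
\[
\E_v\lVert P_0t^l\rVert^2\le Kn^{3/2}e^{-\eta n/8}.
\]
The sum over the $O(n)$ levels is $o(nA)$, because $A\ge e^{-o(n)}$.

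To bound $P_1t^l$, write $t^l=Lv$ with $L$ linear, and put $\Gamma_i=\sum_ja_{ij}z_{ij}z_{ij}^{\mathsf T}$. Then $L^*L\le2\bigoplus_{i\in\mathcal H}\Gamma_i$. The Cauchy--Schwarz inequality for the Hilbert--Schmidt norm gives
\[
\E_v\lVert P_1t^l\rVert^2=\tr(P_1LL^*)\le2\Bigl(|\mathcal H|\sum_{i\in\mathcal H}\lVert\Gamma_i\rVert_{\mathrm{op}}\tr\Gamma_i\Bigr)^{1/2}
\le K\Bigl(n\sum_{i\in\mathcal H}a_i\sum_{i\in\mathcal H}\lVert\Gamma_i\rVert_{\mathrm{op}}\Bigr)^{1/2}.
\]
In the last step we used $\tr\Gamma_i\le Kna_i$ and the fact that the $a_i$ within one level differ by at most a factor of two. The sum over the levels is at most $K(nA\sum_i\lVert\Gamma_i\rVert_{\mathrm{op}})^{1/2}$. Choose for $e_i\perp w_i$ a leading unit eigenvector of $\Gamma_i$. Then Jensen's inequality and~\eqref{eq:isotropic} give
\[
\sum_i\lVert\Gamma_i\rVert_{\mathrm{op}}\le A\,\Eb\ip{Y}{e_I}^2=o(nA).
\]

We have shown that $\E_v\lVert Pt''\rVert^2=o(nA)$, and therefore $\E_v\lVert Pt\rVert^2\le(8\eta+o(1))nA$. Since $\eta$ was arbitrary, this proves~\eqref{eq:correction}.

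\end{document}
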